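# A Size-Independent Region of Attraction for Event-Triggered Distance-Based Control of Periodic Formations in Smooth Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance-based formation controllers converge locally, but the initial error per link certified by their Lyapunov analysis tends to zero as the team grows. We prove that the true tolerance stays bounded away from zero when the target is a periodic triangulated pattern filling a dilate of a smooth bounded domain in $\mathbb R^d$, $d\in\{2,3\}$. Suppose that no simplex is initially inverted and that every link error is at most $\varepsilon\le\varepsilon_0$. Then, under the standard gradient law, the distance between any two agents stays within a factor $1\pm C\varepsilon$ of its target and converges exponentially. The constants $\varepsilon_0$ and $C$ do not depend on the number $N$ of agents, and the time constant has the sharp order $N^{2/d}$. The result holds under asynchronous event triggering with a sufficiently small threshold and checking period, both independent of $N$. It yields a uniform minimum inter-event time and collision avoidance without a safety filter. Rigidity alone is not enough: on thin rings the tolerance is $O(1/N)$.

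## I. Introduction

Distance-based formation control needs no common reference frame, which makes it attractive for large teams. Its standard gradient law converges locally to infinitesimally rigid targets [2], and so do its event-triggered versions [3]. Psomiadis and Tsiotras [1] recently combined a distributed trigger with a barrier-function filter and simulated 200 agents. Their stability theorem is local, and they left the exclusion of Zeno behavior open.

For a large team, a local guarantee says little. The Lyapunov function sums the squared errors of all links. If each link starts with error $\varepsilon$, its decrease still allows a single link to reach an error of order $\varepsilon\sqrt N$. The certified tolerance per link is therefore $O(N^{-1/2})$. Whether errors really concentrate in this way is the counterpart, for rigid formations, of string and mesh stability [4], [5].

Earlier work addresses different questions. In [6], rigid lattices are shown to be locally stable, and their basin is estimated numerically. In [7], formations are modeled as elastic bodies, with local convergence for the rotation-invariant energy. Almost global convergence is known for a class of minimally rigid planar graphs [8], and for planar agents that know target angles and exchange phases [9]. In [10], a different law imposes transient bounds on trees and minimally rigid graphs.

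We prove that, for periodic formations filling a smooth domain, the gradient law has a tolerance and an overshoot bound that are independent of $N$. The unit cell is arbitrary and the boundary is free. To our knowledge, this is the first guarantee of this kind for the nonlinear distance-based law, even with continuous feedback.

The proof borrows from elasticity and homogenization. We use geometric rigidity [11]–[13], the compactness method of Avellaneda and Lin [14], the summation of errors over scales in [15], and Cauchy–Born equilibria [16]. The closest estimates we know concern linear parabolic systems [17] and static, slightly strained periodic composites [18]. Here the system is discrete, nonlinear and asynchronously sampled, its boundary is jagged, and its initial errors have no smoothness.

## II. Notation and Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $A:B$ for the matrix inner product, and $B_r(a)$ for a ball. Three standard facts will be used.

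**Geometric rigidity** [11]–[13]. For a bounded connected Lipschitz domain $U$ and $1<q<\infty$,
$$\min_{R\in SO(d)}\|\nabla y-R\|_{L^q(U)}\le C\|\operatorname{dist}(\nabla y,SO(d))\|_{L^q(U)}.\tag{1}$$
The constant is invariant under dilation and uniform over uniformly Lipschitz domains.

**Korn's inequality.** On such a domain, $\|\nabla v-A\|_{L^2}\le C\|\operatorname{sym}\nabla v\|_{L^2}$ for some skew matrix $A$. If $v$ vanishes on half of $U$, one may take $A=0$. In particular, one may take $A=0$ for fields of bounded support on a half-space.

**Linear regularity.** Let $\kappa>0$, and let $\mathbb A$ be a symmetric linear map on matrices with $\mathbb AG:G\ge c|\operatorname{sym}G|^2$. For a unit vector $n$ and $\delta\in[0,\infty]$, put $\Pi=\{\xi\cdot n<\delta\}$ and $Z_s=(B_s(0)\cap\Pi)\times(-s^2,0)$. Suppose that $y\in H^1(Z_{1/16})$ and $g\in\mathbb R^d$ satisfy
$$\iint_\Pi(\kappa\,\dot y\cdot\varphi+\mathbb A\nabla y:\nabla\varphi)+g\cdot\iint_{\partial\Pi}\varphi=0\tag{2}$$
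for all $\varphi\in C_c^\infty(B_{1/16}\times(-16^{-2},0))$. Then, uniformly in $n$ and $\delta$,
$$\|y\|_{C^2(\overline Z_{1/32})}\le C(\|y\|_{H^1}+|g|),\qquad (\mathbb A\nabla y)n=-g\ \text{ on }\partial\Pi\cap B_{1/32}.\tag{3}$$
Indeed, tangential and backward time difference quotients solve (2) with $g=0$. Local energy estimates and Korn's inequality therefore bound all such derivatives. Normal derivatives are recovered from the equation, because $\xi\mapsto\mathbb A(\xi\otimes n)n$ is positive definite.

## III. Problem Formulation

A *pattern* is a locally finite triangulation $\mathcal T$ of $\mathbb R^d$, together with a set $E_\infty$ of links of bounded length between its vertices that contains all edges of $\mathcal T$. Both are invariant under a full-rank lattice $\Lambda$. Examples are the triangular lattice, the braced cubic grid, and any periodic point set with a large enough sensing radius.

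Let $\Omega$ be a bounded connected open set with $C^2$ boundary, and put $\Omega_L=L\Omega$. Let $\mathcal T_L$ consist of the $d$-simplices that meet $\Omega_L$. Their vertices $p_1,\dots,p_N$ form the target, so $N\asymp L^d$. The edge set $E$ consists of the links of $E_\infty$ between these vertices. Constants $c,C>0$ depend only on the pattern and on $\Omega$.

Orient the links periodically. For $e=(i,j)$, put $\nabla_ew=w_j-w_i$ and $b_e=\nabla_ep$. We identify a function on the agents with its piecewise affine interpolant, whose gradient on a simplex $K$ is $\nabla_Kw$. The $\ell^2$ norm over agents or edges is $\|\cdot\|$, and $\|\cdot\|_B$ is its restriction to those contained in $B$.

For positions $x=(x_i)$, define
$$D_e=|\nabla_ex|^2-|b_e|^2,\qquad W_e(y)=\tfrac14(|y|^2-|b_e|^2)^2,\qquad V=\sum_eW_e(\nabla_ex),$$
$$z_i(x)=\frac{\partial V}{\partial x_i}=\sum_{j\in\mathcal N_i}D_{ij}(x_i-x_j).$$
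Call $x$ *unfolded* if $\det\nabla_Kx>0$ for all $K\in\mathcal T_L$. We measure performance over all pairs, whether or not they are neighbors:
$$\Delta(x)=\max_{i\ne j}\left|\frac{|x_i-x_j|}{|p_i-p_j|}-1\right|.$$

The agents obey $\dot x_i=u_i$. The nominal law is $u_i=-z_i$, with the gain absorbed into the unit of time. A locally Lipschitz trajectory on $[0,T)$ is a *$(\sigma,\tau)$-execution* if, for every $i$ and almost every $t$,
$$|\dot x_i(t)+z_i(x(s))|\le\sigma|\dot x_i(t)|\quad\text{for some }s\in[(t-\tau)_+,t].\tag{4}$$

This covers continuous feedback, asynchronous sampling, and the following periodic event trigger in the style of [19], [20]. Agent $i$ starts with $u_i=-z_i(x(0))$ and takes measurements on its own clock, at intervals between $\tau/2$ and $\tau$. At each measurement it
$$\text{resets } u_i\leftarrow-z_i\ \text{ if }\ |u_i+z_i|>\sigma|u_i|,\ \text{ and otherwise holds }u_i.\tag{5}$$
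The rule uses only relative positions in the agent's own frame.

## IV. Scalable Event-Triggered Formation Control

**Theorem 1.** *Fix a pattern and a domain $\Omega$ as above. There are positive constants $\varepsilon_0,\sigma_0,\tau_0,\mu,C,L_0$ such that the following holds for all $L\ge L_0$. Let $x$ be a $(\sigma_0,\tau_0)$-execution with $x(0)$ unfolded and $\|D(x(0))\|_\infty\le\varepsilon\le\varepsilon_0$. Then $x(t)$ remains unfolded, and*
$$\Delta(x(t))\le C\varepsilon e^{-\mu t/L^2}\ \text{ for all }t,\qquad \max_i|\dot x_i(t)|\le C\varepsilon e^{-\mu t/L^2}\ \text{ for a.e. }t.$$
*If $T=\infty$, then $x(t)$ converges to a rotated and translated copy of $p$.*

At time $t$, an energy estimate bounds the mean square error on every ball of radius about $\min(\sqrt t,L)$. The main task is to pass from that scale to a single link while losing only a constant factor. We do so by comparing the trajectory, at each intermediate scale, with a uniformly strained equilibrium of the pattern.

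We first bound the sampling error $f=\dot x+z(x)$. Assume throughout that $\sigma,\tau\le1/2$. While the edges at $i$ have $|D_e|\le1$, condition (4) gives
$$|f_i(t)|^2\le2\sigma^2|\dot x_i(t)|^2+C\tau\sum_{j\in\mathcal N_i\cup\{i\}}\int_{(t-\tau)_+}^t|\dot x_j|^2.\tag{6}$$
Let $h_i(t)>0$ be weights that change by bounded factors between neighbors and over unit time. If $\|D\|_\infty\le1$ on $[0,t]$, then
$$\int_0^t\sum_ih_i|f_i|^2\le C(\sigma+\tau)^2\int_0^t\sum_ih_i|\dot x_i|^2.\tag{7}$$

### A. Discrete Rigidity

For a small $c_0>0$ and large $L$, the smoothness of $\Omega$ has two consequences.

*Patches.* For $a\in\Omega_L$ and $r\le c_0L$, the set $\Omega_L\cap B_r(a)$ contains a ball of radius $r/4$. There is also a domain $U(a,r)$ between $\Omega_L\cap B_r(a)$ and $\Omega_L\cap B_{4r}(a)$ such that the sets $r^{-1}U(a,r)$ are uniformly Lipschitz. One takes either a ball or the part of a cylinder below the graph of the boundary. For $r>c_0L$, put $U(a,r)=\Omega_L$.

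*Chains.* Two points of $\Omega_L$ are joined within $\Omega_L$ by a path of length at most $C$ times their distance, and a generic path avoids the faces of codimension two. Hence each $e\in E$ has a chain of at most $C$ simplices of $\mathcal T_L$, consecutive ones sharing a facet, that contains both ends of $e$ and a simplex $K_e\subset\Omega_L$.

Fix a constant $\ell\ge1$ exceeding the diameters of these chains and of the finitely many closed walks used in Lemma 2. Following the chains gives
$$\|w\|_{B_r}\le C\|w\|_{L^2(\Omega_L\cap B_{r+\ell})}+C\|\nabla w\|_{B_{r+\ell}}.\tag{8}$$

**Lemma 1.**

*(a) If $v$ is supported in a ball of radius $c_0L$, then $\|\nabla v\|^2\le C\sum_e(b_e\cdot\nabla_ev)^2$.*

*(b) If $x$ is unfolded, $a\in\Omega_L$ and $r\ge\ell$, then $\|\nabla x-Rb\|_{B_r(a)}\le C\|D\|_{B_{Cr}(a)}$ for some $R\in SO(d)$.*

*(c) If $x$ is unfolded, then $\Delta(x)\le C\|D\|_\infty$.*

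*Proof.* A quadratic form is determined by its values on the edges of a simplex. Thus
$$|\operatorname{sym}\nabla_Kv|\le C\max_{e\subset K}|b_e\cdot\nabla_ev|,\qquad \operatorname{dist}(\nabla_Kx,SO(d))\le C\max_{e\subset K}|D_e|,$$
where the second bound uses $\det\nabla_Kx>0$.

Gradients on adjacent simplices $K,K'$ agree on a hyperplane. Their difference has rank at most one, so
$$|\nabla_Kv-\nabla_{K'}v|\le C(|\operatorname{sym}\nabla_Kv|+|\operatorname{sym}\nabla_{K'}v|).$$
A rotation is a Lipschitz function of its restriction to a hyperplane, so also
$$|\nabla_Kx-\nabla_{K'}x|\le C\max_{e\subset K\text{ or }e\subset K'}|D_e|.$$

For (a), apply Korn's inequality on $\Omega_L$, on half of which $v$ vanishes, and pass from $K_e$ to $e$ along the chain. For (b), do the same with (1) on $U(a,2r)$ and $q=2$.

For (c), choose $a,a'\in\Omega_L$ in simplices containing $p_i,p_j$. Put $r=|p_i-p_j|+3\ell$, so that $r\le C|p_i-p_j|$. The argument for (b) with $q=4$ gives $v=x-Rp$ whose gradient has norm at most $Cr^{d/4}\|D\|_\infty$, both in $L^4(U(a,2r))$ and in $\ell^4$ over the edges of $B_r(a)$. Since $d<4$, Morrey's inequality gives $|v(a)-v(a')|\le Cr\|D\|_\infty$. The $\ell^4$ bound gives the same estimate for $|v_i-v(a)|$ and $|v_j-v(a')|$. ∎

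Part (c) is a discrete form of a theorem of John [21].

### B. Uniformly Strained Equilibria

Let $\langle\cdot\rangle$ denote the sum over the links of one period, divided by the volume of the period. A periodic edge field $J$ is *balanced* if its signed sum at each vertex of the infinite pattern is zero. Put $H_e=\nabla^2W_e(b_e)=2b_e\otimes b_e$.

Consider $\langle W(Fb+\nabla\chi)\rangle$ as a function of a periodic displacement $\chi$ with zero mean. At $(F,\chi)=(I,0)$ its Hessian in $\chi$ is positive definite. Indeed, by the proof of Lemma 1, a null vector has the same gradient on all simplices, so it is constant by periodicity. The implicit function theorem gives a smooth critical point $\chi(F)$ for $F$ near $I$, with $\chi(I)=0$. Define
$$p^F=Fp+\chi(F),\qquad J_e(F)=\nabla W_e(\nabla_ep^F),\qquad S(F)=\langle J(F)\otimes b\rangle.$$
The field $J(F)$ is balanced and has size $O(|F-I|)$.

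Denote the derivatives at $I$ in the direction $G$ by
$$\pi^G=Gp+\chi'[G],\qquad J'_e[G]=H_e\nabla_e\pi^G,\qquad \mathbb AG=\langle J'[G]\otimes b\rangle.$$
Since $J'[G]$ is balanced, $\mathbb AG:G'=\langle H\nabla\pi^G\cdot\nabla\pi^{G'}\rangle$, so $\mathbb A$ is symmetric. The interpolant of $\pi^G$ has mean gradient $G$, and Jensen's inequality gives $\mathbb AG:G\ge c|\operatorname{sym}G|^2$.

**Lemma 2.** *Let $J$ be periodic and balanced, and let $\ell\le r\le c_0L$. Let $\psi$ be a Lipschitz function supported in $B_r(a)$, with value $\psi_e$ at the first end of $e$. For every $w$,*
$$\Big|\sum_{e\in E}\psi_eJ_e\cdot\nabla_ew-\int_{\Omega_L}\psi\,\langle J\otimes b\rangle:\nabla w\Big|\le C\|J\|_\infty(\|\psi\|_\infty+r\operatorname{Lip}\psi)\,r^{\frac{d-1}2}\|\nabla w\|_{B_{2r}(a)}.$$

*Proof.* We may work componentwise. The balanced periodic scalar fields form a finite-dimensional space, so it suffices to treat a fixed spanning set.

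For $\xi\in\mathbb R^d$, write $\int_K\xi\cdot\nabla w=\sum_{e\subset K}c_{K,e}\nabla_ew$ with periodic coefficients. The field $J_e=\sum_{K\in\mathcal T}c_{K,e}$ is balanced, and $\langle Jb\rangle=\xi$. After subtracting such a field, we are left with the case $\langle Jb\rangle=0$.

A balanced field is a circulation on the finite connected quotient graph of the pattern. Its flux $\sum J_eb_e$ over one period lies in $\Lambda$ when $J$ is integral. The circulations with zero flux are therefore spanned by integral ones. Each of these is the signed edge count of a closed walk in the quotient, and zero flux means that the walk lifts to a closed walk $\Gamma$ in the pattern. Then $J$ is the sum of the translates of $\Gamma$, and $\nabla w$ sums to zero along each translate contained in $\Omega_L$.

Now group the terms by simplices for fields of the first kind, and by translates of $\Gamma$ for those of the second kind. A group inside $\Omega_L$ contributes an error of at most $C\operatorname{Lip}\psi\sum|\nabla_ew|$, summed over its edges. Any other group contributes at most $C\|\psi\|_\infty\sum|\nabla_ew|$. These other groups involve only $O(r^{d-1})$ edges, all near $\partial\Omega_L$. The Cauchy–Schwarz inequality completes the proof. ∎

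In the finite formation, $p^F$ is out of equilibrium near the boundary. Let $n$ be the outer normal at a boundary point nearest to $a$, and put
$$\gamma(r)=1/r+r/L.$$
For $\phi$ supported in $B_r(a)$ and $\ell\le r\le c_0L/4$, we claim that
$$\Big|z(p^F)\cdot\phi-S(F)n\cdot\int_{\Omega_L}\partial_n\phi\Big|\le C|F-I|\,\gamma(r)^{1/2}r^{d/2}\|\nabla\phi\|.\tag{9}$$

Indeed, Lemma 2 with $\psi=1$ on $B_{2r}(a)$ replaces $z(p^F)\cdot\phi=\sum_eJ_e(F)\cdot\nabla_e\phi$ by $\int_{\Omega_L}S(F):\nabla\phi$, within the stated error. The outer normal $\nu$ satisfies $|\nu-n|\le Cr/L$ on $\partial\Omega_L\cap B_{2r}(a)$. For a unit vector $n'\perp n$, two applications of the divergence theorem give
$$\Big|\int_{\Omega_L}\partial_{n'}\phi\Big|\le\frac{Cr}L\int_{\partial\Omega_L}|\phi|\le\frac{Cr}L\int_{\Omega_L}\partial_n|\phi|\le\frac{Cr}L\,r^{d/2}\|\nabla\phi\|.$$
This proves (9).

### C. From Averages to Individual Links

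Fix $a\in\Omega_L$ and a time $t_0$. Balls in this subsection are centered at $a$ until we rescale. For $r^2\le t_0$, set $Q_r=B_r\times[t_0-r^2,t_0]$ and
$$[g]_r^2=r^{-d-2}\int_{t_0-r^2}^{t_0}\|g\|_{B_r}^2\,dt,\qquad \mathcal E(r,F)=[\nabla(x-p^F)]_r+r[\dot x]_r.$$

**Lemma 3.** *There is $\eta_1>0$ with the following property. Let $2\ell\le r\le c_0L/4$ and $|F-I|\le\eta_1$. Suppose that $|\nabla_ex-b_e|\le\eta_1$ in $Q_{4r}$, and that $|z(p^F)\cdot\phi|\le\lambda r^{d/2}\|\nabla\phi\|$ for all $\phi$ supported in $B_{4r}$. If $w$ differs from $x-p^F$ by a constant vector, then*
$$\mathcal E(r,F)\le CX,\qquad X=r^{-1}[w]_{4r}+r[f]_{4r}+\lambda.$$

*Proof.* Put $\widetilde W_e=W_e(\nabla_ex)-W_e(\nabla_ep^F)-J_e(F)\cdot\nabla_ew$. In $Q_{4r}$, Taylor's formula gives
$$\nabla W_e(\nabla_ex)-J_e(F)=M_e\nabla_ew,\qquad\widetilde W_e=\tfrac12M_e'\nabla_ew\cdot\nabla_ew,$$
with $M_e,M_e'=H_e+O(\eta_1)$. By Lemma 1(a), for small $\eta_1$ the quadratic forms of both $M$ and $M'$ are at least $c\|\nabla v\|^2$ on fields $v$ supported in $B_{3r}$. The dynamics read
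$$(\dot w-f)\cdot\phi+\sum_eM_e\nabla_ew\cdot\nabla_e\phi+z(p^F)\cdot\phi=0.\tag{10}$$

Let $\zeta$ be a product of a cutoff in space and a cutoff in time, with Lipschitz constants $C/r$ and $C/r^2$. For $e=(i,j)$, let $m_e=\min(\zeta_i^2,\zeta_j^2)$, and let $k$ be the end where $\zeta$ is larger. For any $y$,
$$\nabla_e(\zeta^2y)=m_e\nabla_ey+O(\zeta_k|y_k|/r).$$
Moreover, $\zeta_i\nabla_ew$ and $\zeta_j\nabla_ew$ both equal $\nabla_e(\zeta w)+O((|w_i|+|w_j|)/r)$.

First take $\zeta=1$ on $Q_{2r}$, vanishing outside $Q_{3r}$, and $\phi=\zeta^2w$. These identities, coercivity and Young's inequality give
$$\frac d{dt}\|\zeta w\|^2+c\|\nabla(\zeta w)\|^2\le C\big(r^{-2}\|w\|_{B_{4r}}^2+r^2\|f\|_{B_{4r}}^2+\lambda^2r^d\big).$$
Integrating,
$$r^{-d-2}\|w(t_0)\|_{B_{2r}}^2+[\nabla w]_{2r}^2\le CX^2.\tag{11}$$

Next take $\zeta=1$ on $Q_r$, vanishing outside $Q_{3r/2}$, and $\phi=\zeta^2\dot w$. Put $\Phi=\sum_em_e\widetilde W_e+z(p^F)\cdot(\zeta^2w)$. Since $\frac d{dt}\widetilde W_e=M_e\nabla_ew\cdot\nabla_e\dot w$, we obtain
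$$\tfrac12\|\zeta\dot w\|^2+\dot\Phi\le Cr^{-2}\big(\|\nabla w\|_{B_{2r}}^2+r^{-2}\|w\|_{B_{2r}}^2+r^2\|f\|_{B_{2r}}^2+\lambda^2r^d\big).$$
Initially $\Phi=0$. At the final time, the coercivity of $M'$ applied to $\zeta w$ gives
$$\Phi(t_0)\ge-C\big(r^{-2}\|w(t_0)\|_{B_{2r}}^2+\lambda^2r^d\big).$$
Integrating and using (11) yields $r[\dot w]_r\le CX$. ∎

The next lemma is the key step. Its error term is summable over geometric sequences of scales between $1$ and $L$, which prevents a loss that grows with $N$.

**Lemma 4.** *There are $\theta,\eta_2\in(0,1)$ and $C_1\ge1$ with the following property. Suppose that each of*
$$\sigma,\quad\tau,\quad\gamma(r),\quad|F-I|,\quad\mathcal E(r,F),\quad\sup_{Q_r}|\nabla_ex-b_e|\tag{12}$$
*is at most $\eta_2$. Put $\omega=\mathcal E(r,F)+\gamma(r)^{1/4}|F-I|$. Then some $F'$ satisfies*
$$|F'-F|\le C_1\omega,\qquad\mathcal E(\theta r,F')\le\omega/2.$$

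*Proof.* The constants $\theta$ and $C_1$ are specified in Step 3 and depend only on the pattern and $\Omega$. If no $\eta_2$ works, there is a sequence of counterexamples along which all quantities in (12) tend to zero. In particular, $r\to\infty$ and $r/L\to0$. We have $\omega>0$, since otherwise $F'=F$ works. We suppress the sequence index and pass to subsequences freely.

*Step 1: compactness.* We may assume that $n\to n_\infty$ and $\operatorname{dist}(a,\partial\Omega_L)/r\to\delta\in[0,\infty]$. The domains $(\Omega_L-a)/r$ then converge locally to $\Pi=\{\xi\cdot n_\infty<\delta\}$.

Let $w$ be $x-p^F$ minus its mean over $U(a,r/8)\times[t_0-r^2,t_0]$, and put
$$y(\xi,s)=\frac{w(a+r\xi,\,t_0+r^2s)}{r\omega}.$$
By the Poincaré and Sobolev inequalities, the $H^1$ and $L^3$ norms of $y$ on the rescaled patch times $(-1,0)$ are at most $C$. Extend $y$ and $\nabla y$ by zero outside the rescaled domain. Rellich's theorem in the interior, and the $L^3$ bound near the boundary, give $y\to y_\infty$ strongly and $\nabla y\rightharpoonup\nabla y_\infty$ weakly in $L^2(B_{1/8}(0)\times(-1,0))$. The limit satisfies $\|y_\infty\|_{H^1(Z_{1/8})}\le C$.

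*Step 2: the limit equation.* Take $\varphi\in C_c^\infty(B_{1/8}(0)\times(-8^{-2},0))$. With $\xi_i=(p_i-a)/r$, define the corrected test function
$$\phi_i=r\varphi(\xi_i,s)+\chi'[\nabla\varphi(\xi_i,s)]_i.$$
For $e=(i,j)$ it satisfies $\nabla_e\phi=\nabla_e\pi^G+O(1/r)$, where $G=\nabla\varphi(\xi_i,s)$. Insert $\phi$ into (10), integrate in $t$, and divide by $\omega r^{d+2}$. There are four terms.

1. The term with $f$ tends to zero, since (6) gives $r[f]_{r/2}\le C(\sigma+\tau)\omega$.

2. After integration by parts in time, the term with $\dot w$ is $-r^{-d}\int\sum_iy(\xi_i)\cdot\dot\varphi(\xi_i)\,ds+o(1)$. On interior period cells, nodal values of $y$ differ from cell means by $O(1/r)$ in mean square. By (8), the $O(r^{d-1})$ remaining agents contribute $O(r^{-1/2})$. The limit is $\kappa\iint_\Pi\dot y_\infty\cdot\varphi$, where $\kappa$ is the number of agents per unit volume.

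3. Since $M_e-H_e\to0$ uniformly, the elastic summand may be replaced by $J'_e[\nabla\varphi(\xi_i,s)]\cdot\nabla_ew$. Apply Lemma 2 with each entry of $\nabla\varphi$ as the weight. The limit is $\iint_\Pi\mathbb A\nabla\varphi:\nabla y_\infty$.

4. Put $g=S(F)n/\omega$. Since $|F-I|\gamma^{1/2}/\omega\le\gamma^{1/4}\to0$, estimate (9) and the divergence theorem show that the last term is $g\cdot\big(\iint_{\partial\Pi}\varphi+o(1)\big)+o(1)$. It is simply $o(1)$ if the support of $\varphi$ misses $\partial\Pi$.

If $\delta<1/16$, choose test functions for which $\iint_{\partial\Pi}\varphi$ is a coordinate vector. The other terms are bounded, so $\limsup|g|\le C$, and we may assume $g\to g_\infty$. If $\delta\ge1/16$, put $g_\infty=0$. In both cases $(y_\infty,g_\infty)$ satisfies (2), and hence (3).

*Step 3: a better comparison state.* Let $\theta<1/300$. Put $\xi_0=\delta n_\infty$ if $\delta\le9\theta$, and $\xi_0=0$ otherwise. Define
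$$G=\nabla y_\infty(\xi_0,0),\qquad F'=F+\omega G.$$
By (3), $|G|\le C_1$ for a constant $C_1\ge1$ independent of $\theta$ and of the sequence. Also, $y_\infty-G\xi$ is within $C\theta^2$ of a constant on $Z_{9\theta}$. Since $p^{F'}-p^F=\omega Gp+O(\omega)$, strong convergence and (8) give
$$\limsup\frac{[w']_{4\theta r}}{r\omega}\le C\theta^2,$$
where $w'$ is $x-p^{F'}$ minus a suitable constant.

We claim that Lemma 3 applies to $F'$ at radius $\theta r$ with $\lambda=o(\omega)$. The error in (9) has the factor
$$|F'-I|\,\gamma(4\theta r)^{1/2}\le\theta^{-1/2}\gamma(r)^{1/2}(|F-I|+C_1\omega)=o(\omega).$$
If $\delta>9\theta$, the integral in (9) eventually vanishes for all $\phi$ supported in $B_{4\theta r}(a)$. Otherwise, the boundary condition in (3) gives
$$S(F')n/\omega\to g_\infty+(\mathbb AG)n_\infty=0.$$
This proves the claim.

As $r[f]_{4\theta r}=o(\omega)$, Lemma 3 yields $\limsup\mathcal E(\theta r,F')/\omega\le C_2\theta$, with $C_2$ independent of $\theta$ and of the sequence. Choosing $\theta<1/(2C_2)$ gives a contradiction. ∎

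Decrease $\eta_2$ so that $\eta_2\le\min(c_0,\theta/\ell)$, and put $\rho_0=2/\eta_2$.

**Lemma 5.** *There is $\eta_3>0$ with the following property. Let $\sigma,\tau\le\eta_2$, $\rho_0\le\rho\le L/\rho_0$ and $R\in SO(d)$. Suppose that*
$$\sup_{Q_\rho}|\nabla_ex-Rb_e|\le\eta_2,\qquad Y:=[\nabla x-Rb]_\rho+\rho[\dot x]_\rho\le\eta_3.$$
*Then $|\nabla_ex(t_0)-Rb_e|\le CY$ for every edge in $B_\ell(a)$.*

*Proof.* Rotating the execution, we may assume $R=I$. Start from $F_0=I$, and apply Lemma 4 at the radii $r_k=\theta^k\rho$ as long as $r_k\ge\rho_0$. At these radii $\gamma(r_k)\le\eta_2$. The numbers $Y_k=|F_k-I|+2C_1\mathcal E(r_k,F_k)$ satisfy
$$Y_{k+1}\le\big(1+2C_1\gamma(r_k)^{1/4}\big)Y_k.$$
Moreover,
$$\sum_k\gamma(r_k)^{1/4}\le\sum_k\big(r_k^{-1/4}+(r_k/L)^{1/4}\big)\le\frac2{1-\theta^{1/4}}.$$
Thus $Y_k\le CY$. For small $\eta_3$, this also verifies the hypotheses of Lemma 4 inductively.

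The iteration ends at a radius $r\in[\ell,\rho_0]$ with $[\nabla x-b]_r+[\dot x]_r\le CY$. This radius is bounded, so the Sobolev inequality in time gives the bound at $t_0$. ∎

### D. Stability

Assume $L\ge\rho_0^2$, and define
$$\rho(t)=\max\{\rho_0,\min\{\sqrt t/2,\,L/\rho_0\}\},\qquad\varepsilon(t)=\varepsilon e^{-\mu t/L^2}.$$

**Lemma 6.** *There are $\mu>0$ and $\eta_4\in(0,\eta_2/2]$ with the following property. Let $\sigma,\tau\le\eta_4$ and $\|D(x(0))\|_\infty\le\varepsilon$. Suppose that $x$ is unfolded and $\|D\|_\infty\le\eta_4$ on $[0,t]$. Then*
$$e^{2\mu t/L^2}V(t)+\tfrac14\int_0^te^{2\mu s/L^2}\|\dot x\|^2ds\le V(0).\tag{13}$$
*Furthermore, put $\rho=\rho(t)$ and $\mathcal I=[(t-\rho^2)_+,t]$. For every $a\in\Omega_L$ there is $R\in SO(d)$ with*
$$\sup_{s\in\mathcal I}\|\nabla x(s)-Rb\|_{B_{3\rho}(a)}^2+\int_{\mathcal I}\|\dot x\|_{B_{3\rho}(a)}^2\le C\varepsilon(t)^2\rho^d.\tag{14}$$

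*Proof.* We begin with an argument familiar from small-strain uniqueness in elasticity [22]. At each time, Lemma 1(b) on the whole formation, (8) and Poincaré's inequality give a rigid copy of $p$ whose difference $w$ from $x$ satisfies $\|\nabla w\|\le C\|D\|$ and $\|w\|\le CL\|D\|$. Since $2\nabla_ex\cdot\nabla_ew=D_e+|\nabla_ew|^2$, for small $\eta_4$ we have
$$z\cdot w=\tfrac12\sum_eD_e\big(D_e+|\nabla_ew|^2\big)\ge\tfrac12(1-C\eta_4)\|D\|^2\ge V.$$
Hence $V\le CL^2\|z\|^2$. Using $z=f-\dot x$, for small $\mu$ we get
$$\dot V+2\mu L^{-2}V\le-\tfrac12\|\dot x\|^2+2\|f\|^2.$$
Multiply by $e^{2\mu s/L^2}$, integrate, and absorb $f$ by (7). This proves (13).

We next show that, on the ball $B=B_{C\rho}(a)$ required by Lemma 1(b) at radius $3\rho$,
$$\sup_{\mathcal I}\|D\|_B^2+\int_{\mathcal I}\|\dot x\|_B^2\le C\varepsilon(t)^2\rho^d.\tag{15}$$
If $t>4\rho^2$, then $\rho=L/\rho_0$, and (15) follows from (13).

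If $t\le4\rho^2$, put $h_i=e^{-|p_i-a|/\rho}$ and $V_h=\frac14\sum_{e=(i,j)}\min(h_i,h_j)D_e^2$. On edges, $|h_i-h_j|\le C\min(h_i,h_j)/\rho$. Multiplying $\dot x_i+z_i=f_i$ by $h_i\dot x_i$ and summing therefore gives
$$\dot V_h+\tfrac12\sum_ih_i|\dot x_i|^2\le C\rho^{-2}V_h+\sum_ih_i|f_i|^2.$$
By (7) and Gronwall's inequality, for $s\le t$,
$$V_h(s)+\tfrac14\int_0^s\sum_ih_i|\dot x_i|^2\le CV_h(0)\le C\varepsilon^2\rho^d.$$
Here $\varepsilon\le C\varepsilon(t)$, and $h_i\ge c$ on $B$. This proves (15).

Lemma 1(b) now gives (14) with a rotation $R(s)$ that depends on time. Let $\psi$ be a smooth probability density, compactly supported in $\Omega_L\cap B_\rho(a)$, with $|\psi|+\rho|\nabla\psi|\le C\rho^{-d}$. Then $|\int\psi\nabla x(s)-R(s)|\le C\varepsilon(t)$. Also,
$$\Big|\frac d{ds}\int\psi\nabla x\Big|=\Big|\int\dot x\otimes\nabla\psi\Big|\le C\rho^{-1-d/2}\|\dot x\|_B.$$
By (15), the integral of the right side over $\mathcal I$ is at most $C\varepsilon(t)$. Hence $|R(s)-R(t)|\le C\varepsilon(t)$, and $R=R(t)$ satisfies (14). ∎

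*Proof of Theorem 1.* Decrease $\eta_4$ so that $\|D\|_\infty\le\eta_4$ implies $|\det\nabla_Kx|\ge1/2$ for all $K$. Set $\sigma_0=\tau_0=\eta_4$.

For each edge $e$, fix $a_e\in\Omega_L$ with $e\subset B_\ell(a_e)$. Let $G_e(t)$ be the mean of $\nabla x(t)$ over $\Omega_L\cap B_{\rho(t)}(a_e)$. The function
$$\Theta(t)=\max_e\max\big\{|D_e|,\ |\nabla_ex-G_eb_e|\big\}$$
is continuous, and $\Theta(0)\le C\varepsilon$ by Lemma 1(b).

Suppose that $\Theta\le\eta_4$ on $[0,t]$. No determinant can change sign there, so Lemma 6 applies. Fix $e$, put $\rho=\rho(t)$, and let $R$ be the rotation in (14) at $a_e$. For $s\in\mathcal I$ we have $\rho/2\le\rho(s)\le\rho$. Thus (14) gives
$$|G_{e'}(s)-R|\le C\varepsilon(t)\qquad\text{for all }e'\subset B_\rho(a_e),\ s\in\mathcal I.\tag{16}$$

We claim that
$$|\nabla_ex(t)-Rb_e|\le C\varepsilon(t).\tag{17}$$
If $t\le4\rho_0^2$, this is contained in (14), because $\rho=\rho_0$. Otherwise, (16) gives $|\nabla_{e'}x-Rb_{e'}|\le\eta_4+C\varepsilon\le\eta_2$ throughout the cylinder $Q_\rho$ at $(a_e,t)$, provided $\varepsilon_0$ is small. By (14), the quantity $Y$ of Lemma 5 is at most $C\varepsilon(t)\le\eta_3$. That lemma proves (17).

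Together, (16) and (17) give $\Theta(t)\le C\varepsilon(t)$. Choose $\varepsilon_0$ with $C\varepsilon_0\le\eta_4/2$. By continuity, $\Theta$ never reaches $\eta_4$, so these estimates hold on $[0,T)$.

Lemma 1(c) now bounds $\Delta$, and (4) gives $|\dot x_i(t)|\le2|z_i(x(s))|\le C\varepsilon(t)$. If $T=\infty$, the velocities are integrable, so $x(t)$ converges. The limit is unfolded and has $D=0$. By Lemma 1(b), it is a rotated and translated copy of $p$. ∎

**Remark 1:** Suppose that $E_\infty$ also joins the two opposite vertices of every pair of adjacent simplices. Folding across the common facet changes the length of that link by a fixed amount. Small link errors then force $x(0)$ or its mirror image to be unfolded. In this case the only initial requirement is $|D_{ij}|\le\varepsilon_0$, which each agent can check by itself.

**Remark 2:** The admissible initial states need not be small perturbations of one rigid copy of the target. For $d=2$ and $0\in\Omega$, rotate each $p_i$ about the origin through the angle $\varepsilon\log(1+|p_i|)$. The result is unfolded and has link errors $O(\varepsilon)$. Yet its local orientation varies by about $\varepsilon\log L$, which is unbounded as the team grows.

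### E. Collision Avoidance

The filter in [1] imposes a velocity bound $u_{\max}$ and, for a gain $k>0$, the constraints
$$-(x_i-x_j)\cdot u_i\le k\big(|x_i-x_j|^2-\delta_{\min}^2\big)^3,\qquad j\in\mathcal N_i.$$
These protect neighboring pairs. Theorem 1 protects all pairs.

**Proposition 1.** *In the setting of Theorem 1, let $\delta_{\min}$ be less than the minimum spacing $\delta_*$ of the pattern. After $\varepsilon_0$ is decreased, independently of $N$, any two agents stay more than $\delta_{\min}$ apart, and the filter never modifies the input.*

*Proof.* For small $\varepsilon_0$, Theorem 1 gives $|x_i-x_j|\ge(1-C\varepsilon_0)\delta_*\ge(\delta_*+\delta_{\min})/2$. The right side of each constraint is therefore bounded below by a positive constant. Its left side and $|u_i|$ are at most $C\varepsilon_0$. ∎

## V. Examples

### A. Rigidity Alone Does Not Give Scalability

**Proposition 2.** *There are arbitrarily large rigid triangulated planar formations, with bounded degrees and uniformly nondegenerate triangles, that have an unfolded initial state with $\|D\|_\infty=O(1/N)$ from which the errors do not converge to zero. This holds for every execution with $\sigma,\tau$ below an absolute constant.*

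*Proof.* Let $N=2m$ with $m$ odd. Place agents at the angles $2\pi k/m$ on the two circles of radii $m/2\pi$ and $m/2\pi+1$. Join them into a ring of $m$ quadrilaterals, and add one diagonal to each. For the initial state, use the angles $4\pi k/m$ and the radii $m/4\pi$ and $m/4\pi+1$. This state is unfolded, its agents are distinct, and $\|D\|_\infty=O(1/m)$. Hence $V(0)=O(1/m)$.

Estimate (7) uses only bounds on degrees and link lengths. With $h_i=1$, it gives $V(t)\le V(0)$ while $\|D\|_\infty\le1$. Thus $\|D\|_\infty=O(m^{-1/2})$ for all time. For large $m$, no triangle flips and all turning angles of the inner polygon stay small. Its turning number therefore remains 2.

If $D\to0$, any limit point modulo translation would be unfolded with zero error. It would then be a rigid copy of the target, whose inner polygon has turning number 1. This is a contradiction. ∎

### B. The Time Scale Is Sharp

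In the setting of Theorem 1, take $x(0)=(1+\varepsilon)p$ with small $\varepsilon>0$. The function $\big(N^{-1}\sum_{i<j}|x_i-x_j|^2\big)^{1/2}$ is 1-Lipschitz in $x$, and its value at $p$ is at least $cL\sqrt N$. If $\Delta(x(t))\le\varepsilon/2$, then (13) gives
$$c\varepsilon^2L^2N\le\|x(t)-x(0)\|^2\le t\int_0^t\|\dot x\|^2\le4tV(0)\le Ct\varepsilon^2N.$$
Halving the error thus takes time at least $cL^2\asymp N^{2/d}$, matching Theorem 1.

## VI. Discussion on Zeno Behavior

Rule (5) with $(\sigma,\tau)=(\sigma_0,\tau_0)$ generates an execution on $[0,\infty)$, with $s$ in (4) equal to the latest measurement time. Consecutive updates of an agent are at least $\tau_0/2$ apart, whatever the size of the team. For the formations considered here, this supplies a periodic event-triggered implementation of the kind suggested in [1].

Theorem 1 also applies to the closed loop of [1] itself, with small parameters $\sigma_i$, on any interval $[0,T)$ where its measurement errors stay below their thresholds. In the notation of that paper, with unit gain, the thresholds give
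$$|\dot x_i+z_i|\le\beta_i\sum_j\delta_{ij}|D_{ij}|+\beta_i(1+\beta_i)\sum_j\delta_{ij}^3=(\beta_i^2+2B_i\beta_i)\sum_j\delta_{ij}^3\le\sigma_i|z_i|.$$
So (4) holds with $\tau=0$ and $\sigma=\max_i\sigma_i/(1-\sigma_i)$. We do not claim that this original rule is Zeno-free.

## VII. Conclusions

For periodic triangulated formations filling a smooth domain, the distance-based gradient law tolerates a fixed initial error on every link of an unfolded team, however large the team is. The overshoot, the safety margin and the minimum inter-event time can all be bounded independently of its size.

The constants come from a compactness argument and are not explicit. The theorem does not cover large trigger thresholds, domains with corners, aperiodic targets, or formations on surfaces such as the sphere simulated in [1]. Proposition 2 shows that some geometric hypothesis beyond rigidity is needed, and identifying the weakest one is a natural next problem.
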